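# A short proof of the closed-form solution of the data-driven Wasserstein newsvendor model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Lee, Kim and Moon (2021) solved the newsvendor problem with nonnegative demand over a Wasserstein ball of order $p\in(1,\infty)$ around an empirical distribution. They assumed that the underage cost is at least the overage cost and that every observation is at least the radius of the ball. We prove their theorem with one application of Young's inequality and one two-valued random variable of mean zero. The argument gives the optimal order quantity, dual variable, cost and a worst-case distribution together, under a single condition implied by their assumptions. It uses no strong duality, minimax theorem or differentiation. With a correspondingly larger lower bound on the observations, it also gives a closed-form solution for the Conditional Value-at-Risk (CVaR) objective.

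**KEYWORDS** Newsvendor model; distributionally robust optimization; Wasserstein distance; Young's inequality

## 1. Introduction

A newsvendor orders before demand is known, and pays $h$ for each unit left over and $b$ for each unit short. When only a sample of past demands is available, she can guard against estimation error by minimizing the largest expected cost over a set of plausible distributions. This note concerns the case in which that set is a Wasserstein ball of order $p$ and radius $\theta$ around the empirical distribution.

Scarf (1958) solved the corresponding problem for a known mean and variance, and Gallego and Moon (1993) simplified his proof. For the Wasserstein ball with $p>1$, Lee et al. (2021, Theorem 3.7) showed that an optimal order is the empirical critical quantile plus an explicit multiple of $\theta$, provided that $b\ge h$ and no observation is below $\theta$. Their proof starts from the strong duality theorem of Gao and Kleywegt (2023). It evaluates the inner suprema by cases, partitions the sample according to the order and the multiplier, derives an optimality condition, and minimizes over both variables. A separate calculation verifies the worst-case distribution.

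The closest later work is Zhang et al. (2026, Theorem 1 and Proposition 3). They obtain the analogous cost, shift and worst-case distribution for quantile regression, with a general reference distribution and no support constraint. They explain the cost formula through a minimax interchange. (Our account of their work rests on their Section 2, and we have not compared their detailed proofs with ours.)

Related closed forms are usually obtained in one of two ways. The first combines strong duality, a conjugate calculation and optimization over the multiplier; see Bartl et al. (2020), Kuhn et al. (2024, Proposition 6.20) and Byeon (2025). The second applies Hölder's inequality to quantile functions, as in the worst-case risk measures of Liu et al. (2022). After a minimax interchange, the second method gives the optimal newsvendor cost. It does not by itself locate the robust order, since a whole interval of orders is optimal against the worst-case distribution (Remark 1).

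We follow Scarf's pattern of matching a pointwise upper bound with an explicit distribution. The lower bound uses known ingredients: the worst-case distribution of Lee et al., viewed as an equality case of Hölder's inequality, and the usual subgradient certificate for a quantile. The observation that shortens the rest is that the cost has only two slopes, $-h$ and $b$, and *every function on a two-point set is affine*. The conjugate term in Young's inequality therefore splits into a constant and a shift of the order, and these are the quantities in the theorem.

This note contributes the following.

- We give a self-contained proof of every assertion of Theorem 3.7 of Lee et al., together with their worst-case distribution. No inner supremum is evaluated and no optimization problem is solved along the way. Their two assumptions enter only through one lower bound on the smallest observation.
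- Under an analogous lower bound, we solve the CVaR model for $p>1$ in closed form. For this case Lee et al. gave a convex program.

Section 2 sets up the model. Section 3 proves the main theorem, after the easier case $p=1$. Section 4 treats the CVaR objective, and Section 5 concludes.

## 2. The Wasserstein model and weak duality

Fix $h,b,\theta>0$ and $p\in[1,\infty)$. Demand takes values in $\Xi=[0,\infty)$. The observations are $0\le\hat\xi^1\le\dots\le\hat\xi^N$, with ties allowed, and $\nu=\frac1N\sum_{i}\delta_{\hat\xi^i}$ is their empirical distribution.

**Definition 2.1.** (Ambiguity set). For a probability measure $\mu$ on $\Xi$ with finite $p$th moment, let $W_p(\mu,\nu)^p$ be the infimum of $\mathbb E|\xi-\zeta|^p$ over all couplings $\xi\sim\mu$, $\zeta\sim\nu$. The set $\mathcal M$ consists of those $\mu$ with $W_p(\mu,\nu)\le\theta$.

The cost of order $x$ under demand $\xi$ is $\ell(\xi-x)$, where
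$$
\ell(t):=h(-t)^++bt^+=\max_{z\in\{-h,b\}}zt .
$$
The robust problem is to minimize
$$
V(x):=\sup_{\mu\in\mathcal M}\mathbb E_\mu[\ell(\xi-x)]
$$
over $x\ge0$. Its dual formulation is to minimize
$$
D(x,\lambda):=\lambda\theta^p+\frac1N\sum_{i=1}^N\sup_{y\in\Xi}\big[\ell(y-x)-\lambda|y-\hat\xi^i|^p\big]
$$
over $x,\lambda\ge0$. These are problems (2) and (3) of Lee et al. We need only the elementary inequality between them.

**Proposition 2.2.** (Weak duality). *For all $x,\lambda\ge0$, we have $V(x)\le D(x,\lambda)$.*

*Proof.* For $\mu\in\mathcal M$ and any coupling $\xi\sim\mu$, $\zeta\sim\nu$,
$$
\ell(\xi-x)\le\lambda|\xi-\zeta|^p+\sup_{y\in\Xi}\big[\ell(y-x)-\lambda|y-\zeta|^p\big].
$$
Take expectations, and then the infimum over couplings. □

## 3. The risk-neutral model

Denote the critical ratio, the empirical critical quantile and its empirical cost by
$$
\tau:=\frac b{h+b},\qquad m:=\hat\xi^{i^*},\qquad C:=\frac1N\sum_{i=1}^N\ell(\hat\xi^i-m),
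$$
where $i^*:=\lceil N\tau\rceil$. Let $U$ be uniform on $(0,1)$, and put
$$
X:=\hat\xi^{\lceil NU\rceil},\qquad
Z:=\begin{cases}-h,&U\le\tau,\\ b,&U>\tau.\end{cases}
$$
Then $X\sim\nu$ and $\mathbb EZ=0$. Every admissible displacement of $X$ gives a lower bound that holds for all orders at once.

**Lemma 3.1.** *Let $S$ be a random variable with $X+S\ge0$ and $\mathbb E|S|^p\le\theta^p$, and let $\mu$ be the law of $X+S$. Then $\mu\in\mathcal M$, and for all $x,\lambda\ge0$,*
$$
C+\mathbb E[ZS]\le\mathbb E_\mu[\ell(\xi-x)]\le V(x)\le D(x,\lambda).\tag{1}
$$

*Proof.* The coupling $(X+S,X)$ shows that $\mu\in\mathcal M$, so only the first inequality needs proof. We have $X\le m$ when $Z=-h$, and $X\ge m$ when $Z=b$. Hence $Z(X-m)=\ell(X-m)$. Since $\mathbb EZ=0$,
$$
\mathbb E[\ell(X+S-x)]\ge\mathbb E[Z(X+S-x)]=\mathbb E[Z(X-m)]+\mathbb E[ZS]=C+\mathbb E[ZS].\qquad\square
$$

It therefore suffices to exhibit such an $S$ and a pair $x^*,\lambda^*\ge0$ with $D(x^*,\lambda^*)\le C+\mathbb E[ZS]$. Equality then holds throughout (1) at $(x^*,\lambda^*)$. As the left side of (1) does not depend on $(x,\lambda)$, the order $x^*$ minimizes $V$, the pair minimizes $D$, and $\mu$ is a worst-case distribution for $x^*$.

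### 3.1. Order $p=1$

This case is Theorem 3.2 of Lee et al. It is not needed for $p>1$.

**Theorem 3.2.** *Let $p=1$ and $b\ge h$. Then $m$ minimizes $V$, the pair $(m,b)$ minimizes $D$, and both minima equal $C+b\theta$.*

*Proof.* The displacement $S=\frac{\theta}{1-\tau}\mathbf 1_{\{U>\tau\}}$ is nonnegative, with $\mathbb ES=\theta$ and $\mathbb E[ZS]=b\theta$. Since $\ell$ is $b$-Lipschitz, $D(m,b)\le C+b\theta$. Apply Lemma 3.1. □

### 3.2. Order $p>1$

Let $q:=p/(p-1)$ and
$$
\Lambda:=\frac{hb^q+bh^q}{h+b},\qquad K:=\frac{b^q-h^q}{h+b}.
$$
These are the intercept and slope of the line through $(-h,h^q)$ and $(b,b^q)$. That is,
$$
|z|^q=\Lambda+Kz\qquad\text{for }z\in\{-h,b\}.\tag{2}
$$
In particular, $\mathbb E|Z|^q=\Lambda$.

**Lemma 3.3.** *For all $s>0$ and $t,d\in\mathbb R$,*
$$
\ell\Big(t+d-\frac{sK}q\Big)\le\ell(t)+\frac{|d|^p}{ps^{p-1}}+\frac{s\Lambda}q.\tag{3}
$$

*Proof.* Let $z\in\{-h,b\}$. Young's inequality $uv\le|u|^p/p+|v|^q/q$ with $u=d/s$ and $v=z$, followed by (2), gives
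$$
zd\le\frac{|d|^p}{ps^{p-1}}+\frac sq(\Lambda+Kz).
$$
Move $sKz/q$ to the left, add $zt\le\ell(t)$, and take the maximum over the two values of $z$. □

We can now prove the main theorem.

**Theorem 3.4.** (Closed-form solution, Lee et al. (2021)). *Let $1<p<\infty$ and $s:=\theta\Lambda^{-1/p}$. Suppose that*
$$
\hat\xi^1\ge sh^{q-1}.\tag{4}
$$
*This holds in particular when $b\ge h$ and $\hat\xi^1\ge\theta$. Put*
$$
x^*:=m+\frac{sK}q,\qquad\lambda^*:=\frac1{ps^{p-1}}=\frac{\Lambda^{(p-1)/p}}{p\,\theta^{p-1}}.
$$
*Then $x^*$ minimizes $V$, the pair $(x^*,\lambda^*)$ minimizes $D$, and both minima equal*
$$
C+s\Lambda=\theta\Lambda^{\frac{p-1}p}+\frac1N\Big(\sum_{k<i^*}h(\hat\xi^{i^*}-\hat\xi^k)+\sum_{k\ge i^*}b(\hat\xi^k-\hat\xi^{i^*})\Big).
$$
*The law $\mu^*$ of $X+s\operatorname{sgn}(Z)|Z|^{q-1}$ is a worst-case distribution for $x^*$.*

*Proof.* If $b\ge h$, then $\Lambda\ge h^q$, so $sh^{q-1}=\theta(h^q/\Lambda)^{1/p}\le\theta$. This proves the sufficient condition for (4). In general, (2) gives $K=(\Lambda-h^q)/h>-h^{q-1}$, so (4) implies $x^*\ge0$.

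Let $S:=s\operatorname{sgn}(Z)|Z|^{q-1}$. Then $X+S\ge0$ by (4). Since $(q-1)p=q$,
$$
\mathbb E|S|^p=s^p\Lambda=\theta^p,\qquad\mathbb E[ZS]=s\Lambda.
$$
Thus (1) holds for $\mu^*$, with left side $C+s\Lambda$.

Next, (3) with $t=\hat\xi^i-m$ and $d=y-\hat\xi^i$ reads
$$
\ell(y-x^*)-\lambda^*|y-\hat\xi^i|^p\le\ell(\hat\xi^i-m)+\frac{s\Lambda}q .
$$
Since $\lambda^*\theta^p=s\Lambda/p$, it follows that
$$
D(x^*,\lambda^*)\le\frac{s\Lambda}p+C+\frac{s\Lambda}q=C+s\Lambda.
$$
Equality therefore holds throughout (1) at $(x^*,\lambda^*)$, which proves all the assertions. □

Lee et al. write the order as $\hat\xi^{i^*}+\Delta p^{1/(p-1)}\theta\Lambda^{-1/p}$, where their constant $\Delta$ equals $p^{-1/(p-1)}K/q$. This is $x^*$, so Theorem 3.4 contains their Theorem 3.7 in full.

**Remark 1.** (Worst-case distribution). The distribution $\mu^*$ moves the lowest fraction $\tau$ of the empirical mass left by $sh^{q-1}$ and the rest right by $sb^{q-1}$, splitting the atom at $m$ if necessary. It is the distribution in Proposition 3.8 of Lee et al. Every point of $[m-sh^{q-1},\,m+sb^{q-1}]$ is a $\tau$-quantile of $\mu^*$, and hence an optimal order against $\mu^*$. Identity (2) selects a point of this interval that is also optimal against the whole ball.

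## 4. The risk-averse model

The same two bounds apply to CVaR. Throughout this section, $1<p<\infty$ and $\beta\in[0,1)$.

**Definition 4.1.** (CVaR, Rockafellar and Uryasev (2000)). For an integrable loss $L$,
$$
\mathrm{CVaR}^\beta(L):=\inf_{\alpha\in\mathbb R}\Big\{\alpha+\frac{\mathbb E(L-\alpha)^+}{1-\beta}\Big\}.
$$

Let $\tau_1:=(1-\beta)\tau$ and $\tau_2:=\tau_1+\beta$, so that $\tau_1\le\tau\le\tau_2$. Let $m_j:=\hat\xi^{\lceil N\tau_j\rceil}$ for $j=1,2$, and define
$$
x_0:=\frac{hm_1+bm_2}{h+b},\qquad\alpha_0:=\frac{hb(m_2-m_1)}{h+b},\qquad
C_\beta:=\alpha_0+\frac{\mathbb E\big(\ell(X-x_0)-\alpha_0\big)^+}{1-\beta}.
$$
These are the non-robust order, threshold and cost of Gotoh and Takano (2007). We do not use their optimality, but only the identity
$$
\ell(y-x_0)-\alpha_0=\max\{h(m_1-y),\,b(y-m_2)\},\tag{5}
$$
which follows from $h(x_0-m_1)=\alpha_0=b(m_2-x_0)$.

**Theorem 4.2.** *Let $s_\beta:=\theta\big((1-\beta)\Lambda\big)^{-1/p}$, and suppose that $\hat\xi^1\ge s_\beta h^{q-1}$. Then*
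$$
\min_{x\ge0}\ \sup_{\mu\in\mathcal M}\mathrm{CVaR}^\beta_\mu\big(\ell(\xi-x)\big)=C_\beta+s_\beta\Lambda,
$$
*and the minimum is attained at $x^*_\beta:=x_0+s_\beta K/q$.*

*Proof.* Write $s=s_\beta$. As before, $x^*_\beta\ge0$, because $x_0\ge\hat\xi^1$ and $K>-h^{q-1}$.

For the upper bound, let $\mu\in\mathcal M$, take any coupling $\xi\sim\mu$, $\zeta\sim\nu$, and put $\alpha:=\alpha_0+s\Lambda/q$. By (3) with $t=\zeta-x_0$ and $d=\xi-\zeta$,
$$
\big(\ell(\xi-x^*_\beta)-\alpha\big)^+\le\big(\ell(\zeta-x_0)-\alpha_0\big)^++\frac{|\xi-\zeta|^p}{ps^{p-1}}.
$$
Taking expectations and the infimum over couplings gives
$$
\mathrm{CVaR}^\beta_\mu\big(\ell(\xi-x^*_\beta)\big)\le C_\beta+\frac{s\Lambda}q+\frac{\theta^p}{(1-\beta)ps^{p-1}}=C_\beta+s\Lambda.
$$

For the lower bound, let $A:=\{U\le\tau_1\}\cup\{U>\tau_2\}$. This event has probability $1-\beta$, and conditioning on it leaves the law of $Z$ unchanged. Put
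$$
Y:=X+\mathbf 1_A\,s\operatorname{sgn}(Z)|Z|^{q-1}.
$$
Then $Y\ge0$ and $\mathbb E|Y-X|^p=(1-\beta)s^p\Lambda=\theta^p$, so the law of $Y$ lies in $\mathcal M$.

We have $X\le m_1$ on $\{U\le\tau_1\}$, $X\ge m_2$ on $\{U>\tau_2\}$, and $m_1\le X\le m_2$ outside $A$. Hence (5) gives
$$
\big(\ell(X-x_0)-\alpha_0\big)^+=\mathbf 1_A\big(Z(X-x_0)-\alpha_0\big),
$$
so $C_\beta=\mathbb E[Z(X-x_0)\mid A]$. Also $\mathrm{CVaR}^\beta(L)\ge\mathbb E[L\mid A]$ for every integrable $L$, because $(L-\alpha)^+\ge\mathbf 1_A(L-\alpha)$ for all $\alpha$. Thus, for every $x$,
$$
\mathrm{CVaR}^\beta\big(\ell(Y-x)\big)\ge\mathbb E[Z(Y-x)\mid A]=\mathbb E[Z(X-x_0)\mid A]+s\Lambda=C_\beta+s\Lambda.\qquad\square
$$

**Remark 2.** (Order $p=2$). Here $K=b-h$ and $\Lambda=bh$. Under the condition of Theorem 4.2,
$$
x^*_\beta=x_0+\frac{\theta}{2\sqrt{1-\beta}}\Big(\sqrt{b/h}-\sqrt{h/b}\Big).
$$
This is Scarf's rule with $x_0$ in place of the mean and $\theta/\sqrt{1-\beta}$ in place of the standard deviation.

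## 5. Conclusions

The closed-form solution of Lee et al. follows from two matching bounds. A random slope of mean zero bounds the cost of every order from below. Young's inequality, with its conjugate term written as an affine function of that slope, gives an order attaining the bound. The same argument solves the CVaR model after conditioning on the two tails.

For $p>1$, both results require the leftward displacement to keep demand nonnegative. When that condition fails, inequality (3) remains valid, but the displaced distribution leaves $\Xi$ and we make no claim of optimality.
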